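# Exact Baum–Katz thresholds for weak martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=X_1+\dots+X_n$ be a weak martingale in the sense of Nelson, that is, $\mathbb E(S_m\mid S_n)=S_n$ for $0\le n<m$. Let $0<r<2$, $p\ge r$, $p>1$ and $q=\max\{p,2(p-r)/(2-r)\}$, and let $f$ be positive and non-decreasing. We prove that the bound $\sup_n\mathbb E(|X_n|^qf(|X_n|))<\infty$ guarantees convergence of the Baum–Katz series with parameters $p,r$ for $\max_{i\le n}|S_i|$ if and only if $\sum n^2/f(2^n)<\infty$. For $|S_n|$ the criterion is $\sum 1/f(2^n)<\infty$, which Balka and Tómács obtained for both series in the martingale case. For $p=r=1$ we find a different, nonlinear criterion, which also decides the strong law of large numbers. Our construction shows that the Rademacher–Menshov factor $\log^2 n$ is sharp already for weak martingales.

## 1. Introduction

### 1.1. Motivation and earlier results

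For random variables $\{X_n\}_{n\ge1}$ write $S_0=0$, $S_n=X_1+\dots+X_n$ and $M_n=\max_{i\le n}|S_i|$. Given $0<r<2$ and $p\ge r$, we study the two properties
$$\sum_{n=1}^\infty n^{p/r-2}\,\mathbb P(M_n>\varepsilon n^{1/r})<\infty\quad\text{for all }\varepsilon>0,\tag{M}$$
$$\sum_{n=1}^\infty n^{p/r-2}\,\mathbb P(|S_n|>\varepsilon n^{1/r})<\infty\quad\text{for all }\varepsilon>0.\tag{S}$$
Series of this type go back to Baum and Katz [4]. If $r=p$, then (M) implies that $n^{-1/p}S_n\to0$ almost surely [3, Statement 1.4].

For martingales these properties were investigated by Dedecker and Merlevède [6], Miao, Yang and Stoica [9], and Giraudo [7], among others. Balka and Tómács [3] determined exactly which uniform moment bounds imply them. Throughout, $f\colon[0,\infty)\to(0,\infty)$ is an arbitrary non-decreasing function. The bounds in question are
$$\sup_{n\ge1}\mathbb E\big(|X_n|^qf(|X_n|)\big)<\infty,\qquad\text{where } q=\max\Big\{p,\frac{2(p-r)}{2-r}\Big\}.\tag{U}$$

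**Theorem 1.1** (Balka–Tómács). *Let $0<r<2$ and $p\ge r$, and suppose that $p>1$ or $r=p=1$. The following are equivalent:*

1. *every martingale $\{S_n\}$ satisfying (U) has property (M);*
2. *every martingale $\{S_n\}$ satisfying (U) has property (S);*
3. *$\sum_{n\ge1}1/f(2^n)<\infty$.*

In the remaining range, $r<1$ and $p\le1$, they obtain the same threshold without any assumption on the dependence. So we leave that range aside.

Each exact threshold found in [3] for (M) is also the threshold for (S). Problem 1.17 there asks what happens when independence is weakened to $k$-wise independence, and allows for the possibility that the two properties separate. We ask the corresponding question about the martingale property.

**Definition 1.2.** Let $k\ge2$. An integrable sequence $\{S_n\}_{n\ge0}$ with $S_0=0$ is a *$k$-wise martingale* if $(S_{n_1},\dots,S_{n_k})$ is a martingale in its natural filtration whenever $0\le n_1\le\dots\le n_k$. A $2$-wise martingale is called a *weak martingale*. Finite sequences are treated in the same way.

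Thus $\{S_n\}$ is a weak martingale exactly when $\mathbb E(X_jg(S_i))=0$ for all $0\le i<j$ and all bounded Borel functions $g$. Nelson [10] introduced this class and began the study of its convergence properties. We claim no priority for the mere fact that martingale theorems can fail in it. Our question, which we have not found in the literature, is quantitative: *what are the exact thresholds for (M) and (S) for weak martingales?*

A square integrable weak martingale has orthogonal increments, so the closest classical result is the following, see [8, 12].

**Theorem 1.3** (Rademacher, Menshov, Tandori). *Let $\{a_n\}$ be positive and non-increasing. Every orthogonal series $\sum X_n$ with $\mathbb E X_n^2\le a_n$ converges almost surely if and only if $\sum a_n\log^2n<\infty$.*

This does not answer the question. Second moments may be infinite if $q<2$, and they give the wrong rate if $q>2$. More importantly, an orthogonal counterexample has to satisfy one equation for each pair $i<j$, while a weak martingale has to satisfy one for each pair and each value of $S_i$.

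### 1.2. The new results

The exponent $q$ turns out to be unchanged, but (M) and (S) separate in the lower order term.

**Theorem 1.4.** *Let $0<r<2$, $p\ge r$ and $p>1$.*

1. *Every weak martingale satisfying (U) has property (S) if and only if $\sum_{n\ge1}1/f(2^n)<\infty$.*
2. *Every weak martingale satisfying (U) has property (M) if and only if*
$$\sum_{n=1}^\infty\frac{n^2}{f(2^n)}<\infty.\tag{1.1}$$
3. *If $r=p$ and (1.1) fails, then some weak martingale satisfying (U) has $\limsup n^{-1/p}|S_n|\ge1$ almost surely.*

In particular, for $1<p<2$ condition (1.1) is the exact threshold for the Marcinkiewicz–Zygmund strong law. For Kolmogorov's strong law the answer has another form.

**Theorem 1.5.** *Let $r=p=1$, so that $q=1$. Then part (1) of Theorem 1.4 remains true, and the following are equivalent:*

1. *every weak martingale satisfying (U) has property (M);*
2. *every weak martingale satisfying (U) has $S_n/n\to0$ almost surely;*
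3. *the function $f$ satisfies*
$$\sum_{n=1}^\infty\ \min_{1\le m\le n}\Big(\frac{m^2}{f(2^n)}+\frac1{f(2^m)}\Big)<\infty.\tag{1.2}$$

Let $f(x)=\log^\beta(e+x)$ with $\beta>0$. The $n$th term of (1.2) then has order $n^{-\beta^2/(\beta+2)}$, and we obtain Table 1.

**Table 1.** For $f(x)=\log^\beta(e+x)$, condition (U) implies the property throughout the class exactly when $\beta$ is in the given range.

| | Martingales, (S) or (M) | Weak martingales, (S) | Weak martingales, (M) |
|---|---|---|---|
| $r=p=1$ | $\beta>1$ | $\beta>1$ | $\beta>2$ |
| $p>1$ | $\beta>1$ | $\beta>1$ | $\beta>3$ |

**Remark 1.6.** Taking $m=\lceil\sqrt n\rceil$ shows that $\sum n/f(2^n)<\infty$ implies (1.2). The converse is false. Let $N_i=2^{3^i}$, let $f(2^n)=N_i^2$ for $N_i^{2/3}\le n\le N_i$, and let $f(2^n)=n^3$ for the other $n$. Then $\sum n/f(2^n)=\infty$. On the $i$th interval, $m=\lceil N_i^{2/5}\rceil$ makes the terms of (1.2) $O(N_i^{-6/5})$. Elsewhere, $m=\lceil n^{3/4}\rceil$ makes them $O(n^{-3/2})$. Hence (1.2) holds.

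The same construction gives the sharp form of Doob's inequality and strengthens the divergence half of Theorem 1.3. The power of the logarithm does not depend on the order of the moment.

**Theorem 1.7.**

1. *Let $\alpha\ge1$. The least constant $C$ such that $\mathbb P(M_n\ge t)\le Ct^{-\alpha}\mathbb E|S_n|^\alpha$ for all weak martingales and all $t>0$ has order $\log^2n$ as $n\to\infty$.*
2. *Let $1<\alpha\le2$, and let $\{a_n\}$ be positive and non-increasing. If $\sum a_n\log^2n<\infty$, then every weak martingale with $\mathbb E|X_n|^\alpha\le a_n$ for all $n$ converges almost surely. Otherwise one of them diverges almost surely.*

For $p>2$, one more conditioning variable restores the martingale threshold.

**Theorem 1.8.** *Let $0<r<2$, $p\ge r$ and $p>1$. A $3$-wise martingale satisfying (U) has property (M) in each of the following cases:*

1. *$p>2$ and $\sum 1/f(2^n)<\infty$;*
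2. *$p\le2$ and $\sum n^p/f(2^n)<\infty$.*

The first condition is exact by Theorem 1.1. We do not know whether the second is.

**Problem 1.9.** Find the exact threshold for (M) for $k$-wise martingales when $k\ge3$ and $1<p\le2$.

Section 2 collects standard tools. Section 3 contains the upper estimates and the key computation, Lemma 3.4. In Section 4 we turn that computation into finite weak martingales. Theorems 1.4 and 1.5 are proved in Section 5, and Theorems 1.7 and 1.8 in Section 6.

## 2. Preliminaries

We write $x_+=\max\{x,0\}$, $I(A)$ for an indicator, and $\|\nu\|$ for the total variation of a signed measure. The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on fixed data such as $p,r,q,f,\varepsilon$ and the supremum in (U). Put $\gamma=\max\{1,q/2\}$. For the exponent in (U) we have $q=p$ if $p\le2$, $q>2$ if $p>2$, and
$$\gamma-q/r=1-p/r.\tag{2.1}$$
In the rest of this section and in Sections 3 and 4, $q\ge1$ may be any exponent.

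**Fact 2.1.** *For $s\ge0$ and $c>0$, the series $\sum k^s/f(2^k)$, $\sum k^s/f(2^{ck})$ and $\sum(\log n)^s/(nf(n^c))$ converge or diverge together.*

Indeed, by monotonicity each can be compared with $\int_1^\infty x^s/f(2^x)\,dx$.

**Fact 2.2** ([2, 5] and [1]). *Let $Y_1,\dots,Y_m$ be martingale differences with sum $T$. Then $\mathbb E|T|^q\lesssim m^\gamma\max_j\mathbb E|Y_j|^q$. If $|Y_j|\le a$ for all $j$, then $\mathbb P(|T|>s)\le2\exp(-s^2/(2ma^2))$ for $s>0$.*

**Fact 2.3** (Rademacher–Menshov). *If $\mathbb E(Y_j-Y_i)^2\le B_j-B_i$ for all $0\le i\le j\le2^\ell$, then*
$$\mathbb E\max_{j\le2^\ell}(Y_j-Y_0)^2\le(\ell+1)^2(B_{2^\ell}-B_0).$$

To see this, split $(0,j]$ into at most $\ell+1$ dyadic intervals of distinct lengths. Apply the Cauchy–Schwarz inequality, and then sum over all dyadic intervals.

## 3. Technical lemmas

For a fixed $\delta>0$ let
$$\eta_n=\max\{1/f(n^\delta),\,1/n\}.$$
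The first lemma uses only the one-step condition of von Bahr and Esseen [2], see also Pinelis [11].

**Lemma 3.1.** *Fix $K>0$ and let $1\le m\le n$. Suppose that $Y_1,\dots,Y_m$, with partial sums $T_j$, satisfy $\mathbb E(Y_j\mid T_{j-1})=0$ and $\mathbb E(|Y_j|^qf(|Y_j|))\le K$ for all $j$. Then*
$$\mathbb E\big(|T_m|-n^{1/2+2\delta}\big)_+^q\lesssim m^\gamma\eta_n.$$

*Proof.* Consider the Markov chain started at $0$ whose consecutive pairs have the laws of $(T_{j-1},T_j)$. It is a martingale, and its increments and endpoint have the laws of $Y_j$ and $T_m$. So we may assume that $\{T_j\}$ is a martingale.

Split $Y_j$ into $Y_jI(|Y_j|\le n^\delta)$ and $Y_jI(|Y_j|>n^\delta)$, and subtract from each part its conditional expectation given the past. This gives $T_m=U+V$, where $U$ and $V$ are sums of martingale differences. By Fact 2.2, $\mathbb E|V|^q\lesssim m^\gamma/f(n^\delta)$. The summands of $U$ are bounded by $2n^\delta$, so Fact 2.2 also gives
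$$\mathbb E\big(|U|-\sqrt m\,n^{2\delta}\big)_+^q\le(\sqrt m\,n^\delta)^q\int_{n^\delta}^\infty2qs^{q-1}e^{-s^2/8}\,ds\lesssim\frac{m^{q/2}}n.$$
It remains to use $(|T_m|-x)_+\le(|U|-x)_++|V|$. ∎

**Lemma 3.2.** *Let $h\colon\mathbb R\to\mathbb R$ be bounded, non-decreasing and $1$-Lipschitz with $h(0)=0$, and let $\Phi(x)=\int_0^xh$. Every weak martingale satisfies*
$$\mathbb E\big(h(S_j)-h(S_i)\big)^2\le2\big(\mathbb E\Phi(S_j)-\mathbb E\Phi(S_i)\big)\qquad(i\le j).$$

*Proof.* Since $0\le h'\le1$ almost everywhere, for all $x,y$ we have
$$\Phi(y)-\Phi(x)-h(x)(y-x)=\int_x^y(h(u)-h(x))\,du\ge\int_x^y(h(u)-h(x))h'(u)\,du.\tag{3.1}$$
The right side equals $(h(y)-h(x))^2/2$. Take $x=S_i$ and $y=S_j$, and use $\mathbb E(h(S_i)(S_j-S_i))=0$. ∎

**Corollary 3.3.** *For a weak martingale, $t>0$ and $0=i_0\le i_1\le\dots\le i_{2^\ell}=n$, we have*
$$\mathbb P\Big(\max_j|S_{i_j}|\ge3t\Big)\le2(\ell+1)^2\,\mathbb E\big(|S_n|/t-1\big)_+^q.$$

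*Proof.* Let $h(x)=\operatorname{sign}(x)\min\{(|x|-2t)_+,t\}$. Then $|h(x)|=t$ for $|x|\ge3t$, and $\Phi(x)\le t(|x|-2t)_+\le t^2(|x|/t-1)_+^q$. Apply Lemma 3.2, Fact 2.3 and Markov's inequality to $h(S_{i_j})$. ∎

Our counterexamples are built from narrow spikes of height $1$. Their logarithmic shape comes from the classical Hilbert matrix proof of Menshov's theorem, see [8]. The additional ingredient is a smooth randomization of the logarithm of the width. It makes spikes of total mass about $L^2$ have a drift of size only $O(1)$, simultaneously for all test functions of the current value.

**Lemma 3.4.** *For every $L\ge1$ there are a measure $\mu$ of mass $3L^2$ on continuous functions $z\colon[0,1]\to[0,1]$, and a signed measure $\kappa$ on $[0,1]\times(0,\infty)$ with $\|\kappa\|\lesssim1$, with the following properties. All constants are absolute.*

1. *$\mu(z(u)\ne0)\lesssim1$ for every $u\in[0,1]$.*
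2. *Almost every $z$ is $C_0e^{3L}$-Lipschitz, and $\int|z(u+s)-z(u)|\,d\mu\le2L^2s$ for $0\le u<u+s\le1$.*
3. *If $n\ge e^{3L}$, then $\mu\big(\max_{0\le i\le n}z(i/n)=1\big)\ge L^2$.*
4. *For $0\le u<u+s\le1$ and every bounded Borel function $g$,*
$$\int\big(z(u+s)-z(u)\big)g(z(u))\,d\mu=\int g(x)\min\{s,b\}\,d\kappa(x,b).\tag{3.2}$$

*Proof.* Fix a smooth non-increasing function $\psi$ with $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. Fix also a smooth probability density $\chi$ supported in $[2,3]$. Define
$$z(u)=\psi\big(v+L^{-1}\log|u-u_0|\big),\qquad z(u_0)=1,$$
and let $\mu$ be the image of the measure $L^2\chi(v)\,du_0\,dv$ on $[-1,2]\times[2,3]$.

We have $z(u)=1$ if $|u-u_0|\le e^{-3L}$, and $z(u)=0$ if $|u-u_0|\ge e^{-L}$. This gives (1), the Lipschitz bound, and (3), for which we consider $u_0\in[0,1]$. As a function on $\mathbb R$, each spike has total variation $2$. Integrating over $u_0$ therefore gives the rest of (2).

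Now consider the left side of (3.2). We may let $u_0$ run over $\mathbb R$, since the added spikes vanish on $[0,1]$. For $\tau>0$ combine the two points $u_0=u\pm\tau$, and substitute $x=v+L^{-1}\log\tau$. The left side becomes $\int_{\mathbb R}g(\psi(x))D_x(s)\,dx$, where
$$D_x(s)=L^2\int_0^\infty\chi\Big(x-\frac{\log\tau}L\Big)G_x(s/\tau)\,d\tau,$$
$$G_x(\sigma)=\psi\Big(x+\frac{\log(1+\sigma)}L\Big)+\psi\Big(x+\frac{\log|1-\sigma|}L\Big)-2\psi(x).$$
We use this definition of $D_x(s)$ for all $s>0$. Substituting $\sigma=s/\tau$ gives
$$D_x(s)=L^2sH_x\Big(x-\frac{\log s}L\Big),\qquad H_x(w)=\int_0^\infty\chi\Big(w+\frac{\log\sigma}L\Big)G_x(\sigma)\frac{d\sigma}{\sigma^2}.$$
The function $G_x$ is bounded and is $O(\sigma^2)$ at $0$. Hence $H_x$ is smooth and bounded, and $H_x,H_x'\to0$ at $-\infty$ by dominated convergence. Consequently
$$D_x(0+)=0,\qquad D_x'(\infty)=0,\qquad D_x''(s)=\frac1s\,(H_x''-LH_x')\Big(x-\frac{\log s}L\Big).\tag{3.3}$$

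We claim that
$$\int_{\mathbb R}\|H_x^{(j)}\|_1\,dx\lesssim L^{-2}\qquad(j=1,2).\tag{3.4}$$
Taylor's formula with integral remainder gives $G_x(\sigma)=L^{-1}\psi'(x)\log|1-\sigma^2|+R_x(\sigma)$, where
$$\int_{\mathbb R}|R_x(\sigma)|\,dx\le\frac{\|\psi''\|_1}{2L^2}\big(\log^2(1+\sigma)+\log^2|1-\sigma|\big).$$
The bracket is integrable against $\sigma^{-2}d\sigma$, so $R_x$ contributes $O(L^{-2})$ to (3.4).

For the main term we use the cancellation
$$\int_0^\infty\log|1-\sigma^2|\,\frac{d\sigma}{\sigma^2}=0.$$
It holds because the antiderivative $(1-1/\sigma)\log|1-\sigma|-(1+1/\sigma)\log(1+\sigma)$ is continuous at $1$ and tends to $0$ at both $0$ and $\infty$. Thus the main term of $H_x^{(j)}(w)$ equals
$$\frac{\psi'(x)}L\int_0^\infty\Big[\chi^{(j)}\Big(w+\frac{\log\sigma}L\Big)-\chi^{(j)}(w)\Big]\log|1-\sigma^2|\,\frac{d\sigma}{\sigma^2}.$$
The $L^1(dw)$ norm of the square bracket is at most $\|\chi^{(j+1)}\|_1|\log\sigma|/L$. Moreover, $\|\psi'\|_1=1$, and $\sigma^{-2}\log\sigma\,\log|1-\sigma^2|$ is absolutely integrable. This proves (3.4).

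By (3.3) and (3.4),
$$\int_{\mathbb R}\int_0^\infty|D_x''(b)|\,db\,dx\le\int_{\mathbb R}\big(L\|H_x''\|_1+L^2\|H_x'\|_1\big)\,dx\lesssim1.$$
Also, (3.3) gives $D_x(s)=-\int_0^\infty\min\{s,b\}D_x''(b)\,db$. So (3.2) holds if $\kappa$ is the image of $-D_x''(b)\,dx\,db$ under $(x,b)\mapsto(\psi(x),b)$. ∎

## 4. Finite weak martingales with large maxima

This section supplies the building blocks of the counterexamples, Propositions 4.3 and 4.4. The weak martingale property is linear in the law of the process, so we work with unnormalized measures.

A *system* is a finite Borel measure $\nu$ on paths $y=(y_0,\dots,y_n)\in\mathbb R^{n+1}$ with integrable coordinates. Write $\Delta_j=y_j-y_{j-1}$. The *defects* of $\nu$ are the signed measures on $\mathbb R\setminus\{0\}$ given by
$$d_{i,j}(A)=\int\Delta_j\,I(y_i\in A)\,d\nu\qquad(0\le i<j\le n).$$
A system is *fair* if all its defects vanish. The value $0$ is excluded because a random sign will take care of it in Lemma 4.2.

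**Lemma 4.1.** *Let $\nu$ be a system whose paths are bounded by $R\ge1$. Put $e_{0,j}=d_{0,j}$, and $e_{i,j}=d_{i,j}-d_{i-1,j}$ for $1\le i<j$. There is a system $\pi$ such that $\nu+\pi$ is fair and*
$$\|\pi\|=\sum_{0\le i<j\le n}\|e_{i,j}\|,\qquad\pi(\Delta_j\ne0)\le\sum_{i=0}^{j-1}\|e_{i,j}\|+\sum_{l=j+1}^n\|e_{j,l}\|.$$
*The paths of $\pi$ are bounded by $R+1$, and their initial values and steps are bounded by $R$.*

*Proof.* Fix $i<j$ and let $\beta=de_{i,j}/d|e_{i,j}|\in\{-1,1\}$. To each $x$ assign the path which equals $0$ before time $i$, equals $x$ at times $i,\dots,j-1$, and equals $x-\beta(x)$ afterwards. Let $\pi_{i,j}$ be the image of $|e_{i,j}|$ under this assignment.

The defect of $\pi_{i,j}$ with indices $(l,j)$ is $-e_{i,j}$ for $i\le l<j$, and all its other defects vanish. Hence $\pi=\sum\pi_{i,j}$ has the defects $-\sum_{i\le l}e_{i,j}=-d_{l,j}$. The stated bounds are read off from the paths. ∎

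**Lemma 4.2.** *Let $\nu$ be fair, let $0<\rho\le1/\|\nu\|$, and let $y$ be a random path with law $\rho\nu+(1-\rho\|\nu\|)\delta_0$, where $\delta_0$ is the unit mass at the zero path. Let $W_0=0,W_1,\dots,W_n$ be a symmetric martingale, bounded by $1$ and independent of $y$. Put $\zeta=W_nI(|W_n|=1)$ and*
$$Z_i=W_iy_0,\qquad Z_{n+i}=W_ny_0+\zeta(y_i-y_0)\qquad(0\le i\le n).$$
*Then $Z_0,\dots,Z_{2n}$ is a weak martingale.*

*Proof.* We check that $\mathbb E((Z_j-Z_{j-1})g(Z_i))=0$ for $i<j$ and bounded Borel $g$. For $j\le n$ this follows by conditioning on $y$.

For $j>n$ we have $Z_j-Z_{j-1}=\zeta\Delta_{j-n}$, and the expectation equals $\rho\int\Delta_{j-n}G(y_l)\,d\nu$. Here $l=0$ and $G(x)=\mathbb E(\zeta g(W_ix))$ if $i\le n$, while $l=i-n$ and $G(x)=\mathbb E(\zeta g(\zeta x))$ if $i>n$. In both cases $G$ is bounded and $G(0)=g(0)\mathbb E\zeta=0$. So the integral vanishes by fairness. ∎

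**Proposition 4.3.** *There is an absolute constant $c_0>0$ with the following property. If $L\ge1$, $n\ge e^{3L}$ and $0<\rho\le c_0L^{-2}$, then there is a weak martingale $Z_0,\dots,Z_{2n}$, bounded by $2$, such that*
$$\mathbb P\big(\max_i|Z_i|\ge1\big)\ge\rho L^2,\qquad\mathbb P(Z_{2n}\ne0)\lesssim\rho,$$
*and for every $j$ and every non-decreasing $\varphi\colon[0,\infty)\to[0,\infty)$,*
$$\mathbb E\big(|Z_j-Z_{j-1}|\,\varphi(|Z_j-Z_{j-1}|)\big)\lesssim\frac\rho n\Big(\varphi(1)+L^2\varphi\big(C_0e^{3L}/n\big)\Big).\tag{4.1}$$
*The implied constants are absolute.*

*Proof.* Take $\mu$ and $\kappa$ from Lemma 3.4, and let $\mu_n$ be the image of $\mu$ under $z\mapsto(z(i/n))_{0\le i\le n}$. Put $c_k(b)=\min\{k/n,b\}-\min\{(k-1)/n,b\}$, so that $1/n\ge c_1\ge c_2\ge\dots\ge0$. By (3.2), the defects of $\mu_n$ are
$$d_{i,j}(A)=\int I(x\in A)\,c_{j-i}(b)\,d\kappa.$$
Therefore $\|e_{0,j}\|\le\int c_j\,d|\kappa|$, and $\|e_{i,j}\|\le\int(c_{j-i}-c_{j-i+1})\,d|\kappa|$ for $i\ge1$. Telescoping shows that, for $j\ge1$, both $\sum_{i<j}\|e_{i,j}\|$ and $\sum_{l>j}\|e_{j,l}\|$ are at most $\|\kappa\|/n$.

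Lemma 4.1 with $R=1$ now gives a fair system $\nu=\mu_n+\pi$ with $\|\pi\|\lesssim1$ and $\pi(\Delta_j\ne0)\lesssim1/n$. In particular $\|\nu\|\le L^2/c_0$ for an absolute constant $c_0$. By Lemma 3.4(1), both $\nu(y_0\ne0)$ and $\nu(y_n\ne0)$ are $O(1)$.

Apply Lemma 4.2 with $W_i=\zeta I(J\le i)$, where $\zeta$ is a symmetric sign and $J$ is independent of $\zeta$ and uniform on $\{1,\dots,n\}$. Then $Z_{n+i}=\zeta y_i$, which together with Lemma 3.4(3) gives both probability bounds.

Each of the first $n$ steps of $Z$ is bounded by $1$ and is nonzero with probability $O(\rho/n)$. For each later step, $\pi$ contributes the first term of (4.1), and $\mu_n$ contributes the second by Lemma 3.4(2). ∎

When $q>2$, the unit jumps of $\pi$ have too large a $q$th moment. We then cancel the drift with Gaussian processes instead.

**Proposition 4.4.** *Let $q>1$. There is $c>0$ such that for all large $n$ and all $0<\rho\le c/\log^2n$ there is a weak martingale $Z_0,\dots,Z_{2n}$, bounded by $n+1$, with*
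$$\max_j\mathbb E|Z_j-Z_{j-1}|^q\lesssim\rho n^{-\gamma},\qquad\mathbb P\big(\max_i|Z_i|\ge1/2\big)\gtrsim\rho\log^2n.$$
*The constants depend only on $q$.*

*Proof.* Let $L=(\log n)/12$, so that $e^{3L}/n=n^{-3/4}$. If $q\le2$, apply Proposition 4.3 with $\varphi(x)=x^{q-1}$. From now on let $q>2$.

*Step 1: Gaussian processes with prescribed drift.* Let $k_b(s)=e^{-|s|}\min\{|s|,b\}$. Both $\|k_b\|_1$ and the total variation of $k_b'$ are bounded uniformly in $b>0$. Hence the Fourier transform satisfies $|\widehat{k_b}(\lambda)|\lesssim1/(1+\lambda^2)$. The Fourier transform of $e^{-|s|}$ is $2/(1+\lambda^2)$. So there is an absolute $\omega_0\in(0,1)$ such that $e^{-|s|}+\omega k_b(s)$ is positive definite whenever $|\omega|\le\omega_0$.

For such $\omega$, let $\xi^{\omega,b}$ be the centered Gaussian process on $[0,1]$ with covariance
$$e^{u+u'}\big(e^{-|u-u'|}+\omega k_b(u-u')\big).$$
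Then $\xi^{\omega,b}(u)$ has variance $e^{2u}$, whatever $\omega$ and $b$ are. For $s>0$,
$$\mathbb E\big(\xi^{\omega,b}(u+s)-\xi^{\omega,b}(u)\bigm|\xi^{\omega,b}(u)\big)=\omega\min\{s,b\}\,\xi^{\omega,b}(u).\tag{4.2}$$
The increment in (4.2) has variance $e^{2u}(e^{2s}-1-2\omega\min\{s,b\})\lesssim s$. Write $\xi$ for the process with $\omega=0$.

*Step 2: a fair system.* Take $\mu$ and $\kappa$ from Lemma 3.4. Let $\nu_1$ be the system of the paths
$$y_i=\big(z(i/n)+L^{-2}\big)\,\xi(i/n),$$
where $(z,\xi)$ is distributed according to the product of $\mu$ and the law of $\xi$. Let $\nu_2$ be the mixture of the laws of the paths
$$y_i=(x+L^{-2})\,\xi^{\omega,b}(i/n),\qquad\omega=-\omega_0\frac{d\kappa}{d|\kappa|}(x,b),$$
with respect to the measure $d|\kappa|(x,b)/(\omega_0(x+L^{-2}))$. Both systems have mass $O(L^2)$.

Let $i<j$, $u=i/n$ and $s=(j-i)/n$. For a bounded Borel function $g$ put $G(x)=\mathbb E\big(\xi(u)\,g((x+L^{-2})\xi(u))\big)$. By (4.2) with $\omega=0$ and by (3.2),
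$$\int(y_j-y_i)g(y_i)\,d\nu_1=\int(z(u+s)-z(u))G(z(u))\,d\mu=\int G(x)\min\{s,b\}\,d\kappa.$$
By (4.2), the corresponding integral for $\nu_2$ equals $-\int G(x)\min\{s,b\}\,d\kappa$. Hence $\nu_0=\nu_1+\nu_2$ is fair.

*Step 3: estimates.* Lemma 3.4 gives
$$\int(z(u)+L^{-2})^q\,d\mu\lesssim1,\qquad\int(x+L^{-2})^{q-1}\,d|\kappa|\lesssim1,$$
$$\int|z(u+1/n)-z(u)|^q\,d\mu\lesssim L^2n^{-3q/4}\lesssim n^{-q/2}.$$
Together with the variance bounds of Step 1, these imply
$$\int|y_0|^q\,d\nu_0\lesssim1,\qquad\int|\Delta_j|^q\,d\nu_0\lesssim n^{-q/2}.\tag{4.3}$$
A centered Gaussian variable of variance at least $1$ has modulus at least $1/2$ with probability greater than $0.6$. So Lemma 3.4(3) yields $\nu_0(\max_i|y_i|\ge1/2)\ge0.6L^2$.

*Step 4: truncation.* The system $\nu_0$ is a mixture, of mass $O(L^2)$, of centered Gaussian vectors whose coordinates have variance at most $4e^2$. Writing $y^*=\max_i|y_i|$, we get $\int y^*I(y^*>n)\,d\nu_0\le e^{-n}$ for large $n$. Thus the restriction of $\nu_0$ to $\{y^*\le n\}$ has defects of norm at most $2e^{-n}$.

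By Lemma 4.1 we can make this restriction fair by adding mass at most $4n^2e^{-n}$. The resulting system $\nu$ has paths bounded by $n+1$ and mass $O(L^2)$. It still satisfies (4.3), and $\nu(y^*\ge1/2)\ge L^2/2$.

Finally, let $N=\lfloor\sqrt{n/2}\rfloor$, and let $W$ be the symmetric random walk with steps $\pm1/N$, stopped on reaching $\pm1$. The stopping time has mean $N^2\le n/2$, so $\mathbb P(|W_n|=1)\ge1/2$. Lemma 4.2 applied to $\nu$ and $W$ gives the required weak martingale. The two bounds in (4.3) control its first $n$ and its last $n$ steps, respectively. ∎

It remains to join blocks together.

**Lemma 4.5.** *For $k\ge k_0$ let $Z^k=(Z^k_0,\dots,Z^k_{2^{k+1}})$ be independent weak martingales, and let $t_k>0$. Let $X_i$, $2^{k+1}<i\le2^{k+2}$, be the successive steps of $t_kZ^k$, and let $X_i=0$ for $i\le2^{k_0+1}$. Then $\{S_n\}$ is a weak martingale. Moreover, with $A_k=\{\max_i|Z_i^k|\ge1/2\}$, the following hold.*

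1. *If $t_k=1$ and $\sum\mathbb P(A_k)=\infty$, then $\{S_n\}$ diverges almost surely.*
2. *If $t_k=4\cdot2^{(k+3)/r}$ and $\sum2^{k(p/r-1)}\mathbb P(A_k)=\infty$, then (M) fails. If also $r=p$, then $\limsup n^{-1/p}|S_n|\ge1$ almost surely.*

*Proof.* Let $i<j$, with $X_j$ in the $k$th block. Then $S_i=V+t_kZ_l^k$, where $l=(i-2^{k+1})_+$ and $V$ is independent of $Z^k$. Conditioning on $V$ gives $\mathbb E(X_jg(S_i))=0$.

On $A_k$, two partial sums with indices in $[2^{k+1},2^{k+2}]$ differ by at least $t_k/2$. The events $A_k$ are independent, so the second Borel–Cantelli lemma proves (1).

In case (2), one of those two partial sums has modulus at least $2^{(k+3)/r}$. Hence $\mathbb P(M_n>n^{1/r})\ge\mathbb P(A_k)$ for $2^{k+2}\le n<2^{k+3}$, and the series in (M) diverges for $\varepsilon=1$. If $r=p$, the Borel–Cantelli lemma applies again. ∎

## 5. The exact thresholds

We now prove Theorems 1.4 and 1.5. Here $q$ is the exponent in (U), and $\delta=(1/r-1/2)/3$.

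Let $\{S_n\}$ be a weak martingale satisfying (U). Fix $0<\varepsilon\le1$ and put $t=\varepsilon n^{1/r}$. For large $n$ we have $t\ge n^{1/2+2\delta}$, so Lemma 3.1 and (2.1) give
$$\mathbb E\big(|S_n|/t-1\big)_+^q\lesssim n^{1-p/r}\eta_n.\tag{5.1}$$
The left side is at least $\mathbb P(|S_n|>2t)$. By Fact 2.1, (S) therefore holds when $\sum1/f(2^n)<\infty$. This condition is necessary by Theorem 1.1, since martingales are weak martingales. This proves the assertions about (S) in both theorems.

### 5.1. The case $p>1$

*Proof of Theorem 1.4, parts (2) and (3).* Assume (1.1). Apply Corollary 3.3 with $\ell=\lceil\log_2n\rceil$ and $i_j=\min\{j,n\}$. By (5.1), for large $n$,
$$n^{p/r-2}\,\mathbb P(M_n\ge3t)\lesssim\frac{\eta_n\log^2n}n.$$
This is summable by Fact 2.1, so (M) holds.

Now assume that (1.1) fails, and let $a=2+1/r$. For large $k$ let $Z^k$ be given by Proposition 4.4 with
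$$n=2^k,\qquad\rho=\min\Big\{\frac c{\log^2n},\ \frac{n^{1-p/r}}{f(n^a)}\Big\}.$$
Join these blocks as in Lemma 4.5(2). In the $k$th block we have $|X_i|\le2(n+1)t_k\le n^a$. Hence, by (2.1),
$$\mathbb E\big(|X_i|^qf(|X_i|)\big)\lesssim f(n^a)\,n^{q/r}\rho\,n^{-\gamma}\le1,$$
so (U) holds. On the other hand,
$$2^{k(p/r-1)}\,\mathbb P(A_k)\gtrsim\min\{1,\ k^2/f(2^{ak})\},$$
which is not summable by Fact 2.1. Lemma 4.5(2) completes the proof. ∎

### 5.2. The case $r=p=1$

*Proof of Theorem 1.5.* Write $F(m)=f(2^m)$ and
$$\theta(y)=\inf_{m\in\{1,2,\dots\}}\Big(\frac{m^2}y+\frac1{F(m)}\Big)\qquad(y>0).$$
The function $\theta$ is non-increasing, and $\theta(y)\ge1/y$. For $y=F(n)$, any $m>n$ gives a larger value than $m=n$. Thus (1.2) says that $\sum\theta(F(n))<\infty$.

The implication (1) ⇒ (2) was recalled in the introduction.

(3) ⇒ (1). Given $m\ge1$, let $\ell=m+\lceil\log_2(1/\varepsilon)\rceil$ and $i_j=\lfloor jn/2^\ell\rfloor$. For every $i\le n$ there is a $j$ with $0\le i-i_j\le n/2^\ell\le t/2^m$. The terms of $S_i-S_{i_j}$ with modulus at most $2^m$ contribute at most $t$. Therefore
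$$M_n\le\max_j|S_{i_j}|+t+\sum_{i=1}^n|X_i|\,I(|X_i|>2^m).$$
By (U), the last sum has expectation $O(n/F(m))$. Corollary 3.3, (5.1) and Markov's inequality give, uniformly in $m$,
$$\mathbb P(M_n>5t)\lesssim m^2\eta_n+1/F(m).$$
Taking the infimum over $m$, we obtain
$$\mathbb P(M_n>5t)\lesssim\theta(1/\eta_n)\le\theta(f(n^\delta))+\theta(n).$$
Fact 2.1, applied to the non-decreasing function $1/(\theta\circ f)$, shows that $\sum\theta(f(n^\delta))/n<\infty$. The choice $m=\lceil\log_2n\rceil$ gives $\theta(n)\lesssim(\log^2n)/n+1/f(n)$ for $n\ge2$. Since (1.2) implies $\sum1/F(n)<\infty$, we also have $\sum\theta(n)/n<\infty$. Hence (M) holds.

(2) ⇒ (3). Suppose that (1.2) fails. Fix an integer $m_0\ge6$ such that $32C_0e^{m/2}\le2^m$ for all $m\ge m_0$. For $k\ge m_0$ define
$$P_k=\max_{m_0\le m\le k}\ \min\Big\{\frac{m^2}{F(k+5)},\ \frac1{F(m)}\Big\}.$$
We first show that
$$\theta(F(k+5))\lesssim P_k+1/F(k).\tag{5.2}$$
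Put $y=F(k+5)$, and look for the least $m\in[m_0,k]$ with $m^2/y\ge1/F(m)$.

- If there is none, then $\theta(y)\le2/F(k)$.
- If it is $m_0$, then $P_k\ge1/F(m_0)$, while $\theta(y)\le2/F(1)$.
- If it is some $m>m_0$, then $\theta(y)\le2m^2/y\le8(m-1)^2/y\le8P_k$.

This proves (5.2). We also have $P_k\ge1/F(k+5)$. So convergence of $\sum P_k$ would imply (1.2), and therefore $\sum P_k=\infty$.

Now let $m$ attain the maximum defining $P_k$. Take $Z^k$ from Proposition 4.3 with
$$n=2^k,\qquad L=\frac m6,\qquad\rho=\frac{c_0F(1)}{F(k+5)+m^2F(m)}.$$
This is allowed, since $L\ge1$, $e^{3L}=e^{m/2}\le n$ and $\rho\le c_0/m^2$. Join the blocks as in Lemma 4.5(2), so that $t_k=2^{k+5}$. Applying (4.1) with $\varphi(x)=f(t_kx)$, we find in the $k$th block that
$$\mathbb E\big(|X_i|f(|X_i|)\big)\lesssim\rho\big(F(k+5)+m^2f(32C_0e^{m/2})\big)\lesssim1.$$
Thus (U) holds. Moreover, $\mathbb P(A_k)\ge\rho L^2\gtrsim P_k$. Lemma 4.5(2) gives $\limsup|S_n|/n\ge1$ almost surely, so (2) fails. ∎

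## 6. Maximal inequalities, series, and 3-wise martingales

Theorems 1.7 and 1.8 follow quickly from the tools above.

*Proof of Theorem 1.7.* (1) The upper bound follows from Corollary 3.3 with $q=\alpha$. For the lower bound use Proposition 4.3 with $L=(\log n)/3$. It gives $\mathbb E|Z_{2n}|^\alpha\lesssim\rho$ and $\mathbb P(\max_i|Z_i|\ge1)\ge\rho L^2$. For odd lengths, repeat the last value.

(2) Assume that $\sum a_n\log^2n<\infty$. Fix an integer $R\ge1$, let $h(x)=\max\{-R,\min\{x,R\}\}$, and let $\Phi$ be as in Lemma 3.2. The left side of (3.1) is at most
$$\min\{(y-x)^2,\ 2R|y-x|\}\le2R|y-x|^\alpha.$$
Hence $\mathbb E\Phi(S_j)-\mathbb E\Phi(S_{j-1})\le2Ra_j$. By Lemma 3.2, the variables $Y_j=h(S_j)$ satisfy $\mathbb E(Y_j-Y_i)^2\le4R\sum_{i<l\le j}a_l$.

Let $B_k=\sum_{2^k<l\le2^{k+1}}a_l$. Then $\sum(k+1)^2B_k<\infty$, and $\sum\sqrt{B_k}<\infty$ by the Cauchy–Schwarz inequality. The second bound shows that $Y_{2^k}$ converges almost surely. The first bound and Fact 2.3 show that $\max_{2^k\le j\le2^{k+1}}|Y_j-Y_{2^k}|\to0$ almost surely.

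As $R$ is arbitrary, $S_n$ converges almost surely in $[-\infty,\infty]$. The limit is finite by Fatou's lemma, because $\sup_n\mathbb E\Phi(S_n)<\infty$.

Now assume that $\sum a_n\log^2n=\infty$. By monotonicity, $\sum k^22^ka_{2^{k+2}}=\infty$. Use Proposition 4.4 with $q=\alpha$, $n=2^k$ and $\rho=c'\min\{k^{-2},\,na_{4n}\}$, and join the blocks with $t_k=1$. If $c'>0$ is small enough, then $\mathbb E|X_i|^\alpha\le a_{4n}\le a_i$ in the $k$th block. Since $\mathbb P(A_k)\gtrsim\min\{1,\,k^22^ka_{2^{k+2}}\}$, Lemma 4.5(1) applies. ∎

*Proof of Theorem 1.8.* Keep $q$, $\delta$ and $t$ from Section 5. Let $N=2^\ell$ be the least power of $2$ with $N\ge n$, and let $x=N^{1/2+2\delta}$. For large $n$ we have $(\ell+1)x\le t$.

For $0\le l\le\ell$ let $V_l$ be the maximum of $(|S_{i+m}-S_i|-x)_+$ over the $2^l$ dyadic intervals $(i,i+m]\subset(0,N]$ of length $m=N2^{-l}$. The $3$-wise martingale property gives $\mathbb E(X_j\mid S_{j-1}-S_i)=0$ for $j>i$. So Lemma 3.1 applies to each of these intervals, and
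$$\mathbb EV_l^q\lesssim2^l(N2^{-l})^\gamma\eta_N\lesssim2^{l(1-\gamma)}n^\gamma\eta_n.$$
The dyadic decomposition of $(0,i]$ gives $M_n\le t+\sum_lV_l$. By the inequalities of Minkowski and Markov, together with (2.1),
$$n^{p/r-2}\,\mathbb P(M_n>2t)\lesssim\frac{\eta_n}n\Big(\sum_{l=0}^\ell2^{l(1-\gamma)/q}\Big)^q.$$
If $p>2$, then $\gamma>1$ and the last factor is bounded. If $p\le2$, it equals $(\ell+1)^p$. In both cases Fact 2.1 yields (M). ∎
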